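# On Multi-Layer Basis Pursuit, Depth and the Exact Rate of ML-FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Layer ISTA and its momentum variant, ML-FISTA, are nested proximal algorithms whose unfolded iterations form recurrent convolutional networks. Sulam, Aberdam, Beck and Elad introduced them and proved that, for two layers, a near-fixed point is nearly optimal. They left the convergence rate open. We determine it at every depth.

For $L\ge2$ layers with convex Lipschitz intermediate penalties and the best admissible constant step sizes, the worst-case objective error of ML-FISTA after $K$ iterations is of order exactly $K^{-1/2-2^{1-L}}$. The upper and lower bounds match up to absolute constants. The corresponding rate of ML-ISTA, with averaging, is $K^{-1/2}$. Momentum therefore helps at every depth, but each added layer halves its gain in the exponent. We also extend the near-fixed-point theorem to any depth, any smooth convex data term and unbounded domains, with a smaller constant.

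## 1 Introduction

Sparse models describe a signal as a combination of a few columns of a dictionary. The multi-layer sparse model [2], [3] repeats this assumption: the signal is $D_1\gamma_1$, its representation is $\gamma_1=D_2\gamma_2$, and so on for $L$ layers, with every $\gamma_i$ sparse. The model is of interest for deep learning because the forward pass of a convolutional network approximates its representations [2].

Sulam, Aberdam, Beck and Elad [1] proposed a convex pursuit for this model, the multi-layer Basis Pursuit problem
$$\min_x\ \tfrac12\|y-D_1\cdots D_Lx\|^2+\sum_{i=1}^{L}\lambda_i\|D_{i+1}\cdots D_Lx\|_1, \tag{1}$$
together with two solvers, ML-ISTA and ML-FISTA. Both apply one shrinkage per layer and keep no dual variables.

The main theorem of [1] treats two layers, a quadratic data term, general convex Lipschitz penalties and a bounded domain. It states that a point satisfying the fixed-point equation to accuracy $\varepsilon$ yields an objective error $O(\varepsilon+\mu)$, where $\mu$ is the inner step size. It does not show that either algorithm reaches such a point, and it does not distinguish between the two. Nor does it cover the three-layer pursuits used in the classification experiments of [1].

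In this work we first strengthen that theorem and deduce convergence of ML-ISTA. We then prove our main result, that the optimally tuned worst-case rate of ML-FISTA is $K^{-\rho_L}$, where
$$\rho_L=\tfrac12+2^{1-L}.$$
For two, three and four layers, the exponents are $1$, $3/4$ and $5/8$. The upper bound uses step sizes of a different order in each intermediate layer. The lower bound shows that no admissible choice does better, because two consecutive layers can produce a rotational force that momentum amplifies.

## 2 Multi-Layer Basis Pursuit at Any Depth

Fix $L\ge2$. Write $A_i=D_{i+1}\cdots D_L$, with $A_L=I$. We study the finite-dimensional problem
$$(P):\qquad \min_x\ F(x)=f(A_0x)+\sum_{i=1}^L g_i(A_ix)$$
under the following assumptions:

- $f$ is convex, with a $(1/\mu_0)$-Lipschitz gradient.
- $g_i$ is convex and $\ell_i$-Lipschitz for $1\le i<L$.
- $g_L$ is proper, closed and convex.
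- $F$ has a minimizer $x^*$, with value $F_{\rm opt}$.

Norms are Euclidean or spectral. We put
$$\ell=\ell_1+\dots+\ell_{L-1},\qquad M=\|\nabla f(A_0x^*)\|.$$
Problem (1) is a special case, with $\mu_0=1$.

### 2.1 Related Algorithms

Smoothing methods solve $(P)$ at rate $O(1/K)$ at any depth [5], [6], [7], and we do not claim a faster solver. Our subject is the nested iteration that defines the networks of [1]. We know of no earlier rate for it.

The proof in [1] compares the two-layer iteration with a proximal gradient step on a smooth function. Up to a constant, that function is the forward–backward envelope of Patrinos and Bemporad [8]. Aberdam and Beck [9] later used this envelope to accelerate coordinate descent. For two layers and quadratic $f$, the comparison leaves a gradient error $O(\mu)$, so the inexact analysis of Schmidt, Le Roux and Bach [10] offers a route to the rate $1/K$. See [11] for recent bounds under gradient errors. The comparison relies on $f$ being quadratic, and so cannot simply be repeated at the next layer.

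At any depth, one may instead regard the iteration as using an inexact oracle of accuracy $O(\mu)$, in the sense of Devolder, Glineur and Nesterov [12]. The resulting accelerated bound has the form $1/(\mu K^2)+K\mu$, which is never better than $K^{-1/2}$. We use the error bookkeeping of [10], [12], but apply it to a multi-layer envelope for which the oracle error can be much smaller.

Our lower bound also has precedents. Instability of Nesterov's differential equation under non-conservative fields is established in [13], [14], and angular momentum is used to study that equation in [15]. We need a quantitative discrete version, with a field generated by convex penalties. To build it, we combine smooth convex interpolation [16] with a rapid oscillation in the spirit of Nash's corrugations [17].

### 2.2 Multi-Layer ISTA and FISTA

Choose positive steps $\mu_1,\dots,\mu_L$, and write $t=\mu_L$. Given $z$, set $G_0=\nabla f(A_0z)$ and compute, for $i=1,\dots,L$,
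$$p_i=\operatorname{prox}_{\mu_ig_i}\big(A_iz-\mu_iD_i^TG_{i-1}\big),\qquad G_i=\frac{A_iz-p_i}{\mu_i}. \tag{2}$$
Define $Tz=p_L$.

For $L=2$, this is exactly the update analyzed in [1]. For problem (1), it is the layer-wise recursion of [1, Algorithm 2], with gradient step $\mu_i/\mu_{i-1}$ and threshold $\mu_i\lambda_i$ in layer $i$.

ML-ISTA is the iteration $x_{k+1}=Tx_k$. ML-FISTA uses the momentum of [4]. It starts from $z_0=x_0$ and $\theta_0=1$, and sets
$$x_{k+1}=Tz_k,\qquad z_{k+1}=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k), \tag{3}$$
where $\theta_{k+1}=\frac12\big(1+\sqrt{1+4\theta_k^2}\big)$ and $\beta_{k+1}=(\theta_k-1)/\theta_{k+1}$. For both methods, let $R=\|x_0-x^*\|$.

We assume $\|D_i\|\le1$ throughout. This loses no generality for nonzero dictionaries. With $c_i=\prod_{n>i}\|D_n\|$, the map $T$ is unchanged when $D_i,f,g_i,\mu_i$ are replaced by $D_i/\|D_i\|$, $f(c_0\,\cdot)$, $g_i(c_i\,\cdot)$, $\mu_i/c_i^2$.

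We call the steps *admissible* if
$$\mu_0\ge\mu_1\ge\dots\ge\mu_L .$$
Before normalization, this is the usual ISTA condition in each layer, $(\mu_i/\mu_{i-1})\|D_i\|^2\le1$.

### 2.3 Convergence Analysis

All proofs are given in Section 4. We begin with the fact that $T$ is an averaged operator.

**Lemma 1.** *For admissible steps and all $z,z'$,*
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\frac1{L+1}\|(z-Tz)-(z'-Tz')\|^2 .$$

The next result strengthens the main theorem of [1].

**Theorem 2.** *Let $\mu_0\ge\dots\ge\mu_{L-1}$ and $t\le2\mu_{L-1}$. If $\|z-Tz\|\le t\varepsilon$, then*
$$F(Tz)-F_{\rm opt}\le\varepsilon\|z-x^*\|+\mu_1\ell\big(\ell+2\|\nabla f(A_0Tz)\|\big).$$

In the setting of [1], the first term is at most the $\varepsilon$-term given there. The second is at most $\mu$ times the last two summands of the constant called $\beta$ there. All other terms of that bound disappear.

In the notation of [1], our step range is $t\le2\mu/\|D_2\|^2$. It contains the printed range $t<4\mu/(3\|D_2\|)$ whenever $\|D_2\|\le3/2$. For large $\|D_2\|$ the printed range is too wide, apparently because a square is missing. For example, take $f=0$, $g_1=|\cdot|$, $D_2=16$, $\mu=1$, $t=z=1/16$, and let $g_2$ be the indicator of $[-\frac14,\frac14]$. The error is then $4$, while the printed bound is $7/2$.

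**Corollary 3.** *For admissible steps, the average $\bar x_K=\frac1K\sum_{k=1}^Kx_k$ of the ML-ISTA iterates satisfies*
$$F(\bar x_K)-F_{\rm opt}\le\frac{R^2}{tK}+\mu_1\ell(10\ell+4M).$$
*If the set of minimizers of $F$ is bounded, then $x_k$ converges to a fixed point $x_\infty$ of $T$, and*
$$\|x_{k+1}-x_k\|^2\le\frac{L+1}{k+1}\|x_0-x_\infty\|^2 .$$

In that case ML-ISTA meets the hypothesis of Theorem 2, for every $\varepsilon>0$, after finitely many iterations.

Our main upper bound concerns the last iterate of ML-FISTA. Define
$$\sigma=\max_{2\le i\le L-1}\frac{\mu_i^2}{\mu_{i-1}},$$
with $\sigma=0$ when $L=2$.

**Theorem 4.** *For admissible steps and every $K\ge1$, ML-FISTA satisfies*
$$F(x_K)-F_{\rm opt}\le\frac{4R^2}{tK^2}+2\mu_1\ell(\ell+2M)+8K\sigma\ell^2+72\,tK^2\Big(\frac{\mu_1\ell}{\mu_0}\Big)^2 .$$

The third term has $K\sigma$ where the generic inexact-oracle bound has $K\mu_1$. Separating the scales of consecutive steps makes it much smaller.

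### 2.4 Lower Bounds and the Exact Rate

Let $\mathcal C_L$ be the class of $L$-layer instances of $(P)$, of any dimensions and together with a starting point, for which
$$\mu_0=1,\qquad \ell\le1,\qquad M\le1,\qquad R\le1 .$$
For steps $\mu=(\mu_1,\dots,\mu_L)$, let $\mathrm{Err}^{\rm F}_K(\mu)$ be the supremum over $\mathcal C_L$ of $F(x_K)-F_{\rm opt}$ for ML-FISTA. Define $\mathrm{Err}^{\rm I}_K(\mu)$ in the same way for the average $\bar x_K$ of ML-ISTA.

The next theorem shows that ML-FISTA does accumulate error.

**Theorem 5.** *There are absolute constants $c_*>0$ and $K_0$ with the following property. Let the steps be admissible, $K\ge K_0$ and $1\le i\le L-1$. If*
$$\mu_{i-1}\le r\le K\min\Big\{t,\ 2^{-28}\frac{\mu_i^2}{\mu_{i-1}}\Big\}, \tag{4}$$
*then $\mathrm{Err}^{\rm F}_K(\mu)\ge c_*r$.*

Taking $i=1$ shows that, for any fixed admissible steps, $\mathrm{Err}^{\rm F}_K(\mu)$ grows at least linearly in $K$. The hard instance depends on $K$. The steps must therefore be adapted to the number of iterations, and our main result gives the best that such tuning can achieve.

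**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $L\ge2$ and $K\ge1$,*
$$c\,K^{-\rho_L}\le\inf_\mu\mathrm{Err}^{\rm F}_K(\mu)\le90\,K^{-\rho_L},\qquad \rho_L=\tfrac12+2^{1-L},$$
*and*
$$\tfrac14K^{-1/2}\le\inf_\mu\mathrm{Err}^{\rm I}_K(\mu)\le15\,K^{-1/2}.$$
*The infima are over admissible steps. The upper bound for ML-FISTA holds with*
$$\mu_i=K^{-\rho_L-1+2^{1-i}}\quad(1\le i<L),\qquad t=\mu_{L-1}=K^{\rho_L-2}. \tag{5}$$

The upper bounds of this section apply to problem (1). The lower bounds concern general convex Lipschitz penalties, as does the theorem of [1]. The penalties built for Theorem 5 are not $\ell_1$ norms, so we do not claim that $\rho_L$ is optimal for (1) alone. The constant $c$ is very small, and we have not tried to optimize it.

## 3 Consequences for Recurrent Networks

Unfolding $K$ iterations gives a network whose weights are shared across iterations [1]. By Theorem 6, guaranteeing pursuit accuracy $\varepsilon$ on $\mathcal C_L$ takes $\Theta(\varepsilon^{-1/\rho_L})$ unfoldings of ML-FISTA, against $\Theta(\varepsilon^{-2})$ for ML-ISTA.

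With two layers, ML-FISTA matches the $O(\varepsilon^{-1})$ complexity of smoothing. With three layers it needs $\Theta(\varepsilon^{-4/3})$ unfoldings, and from that depth on it is slower than smoothing in the worst case. These statements concern the pursuit objective with given dictionaries, not classification accuracy after training.

## 4 Proofs of the Main Results

We use the following standard facts [18]. The conjugate $f^*$ is $\mu_0$-strongly convex, and
$$f(u')\ge f(u)+\langle\nabla f(u),u'-u\rangle+\tfrac{\mu_0}2\|\nabla f(u')-\nabla f(u)\|^2. \tag{6}$$
For $1\le i<L$, the domain of $g_i^*$ lies in the ball of radius $\ell_i$ about the origin. With $\theta_{-1}=0$, the momentum parameters satisfy
$$\theta_k^2-\theta_k=\theta_{k-1}^2,\qquad \tfrac{k+2}2\le\theta_k\le\theta_{k-1}+1\le k+1 .$$

### 4.1 A Dual Description of the Iteration

For a tuple $w=(w_0,w_1,\dots)$, define $S_0(w)=w_0$ and $S_i(w)=D_i^TS_{i-1}(w)+w_i$. The tuple *computed at $z$* consists of $w_0=G_0$ and $w_i=G_i-D_i^TG_{i-1}$. By (2),
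$$S_i(w)=G_i,\qquad w_i\in\partial g_i(A_iz-\mu_iG_i)\qquad(1\le i\le L). \tag{7}$$

Write $g_0=f$, and call a tuple *feasible* if $w_i\in\operatorname{dom}g_i^*$ for $0\le i<L$. For such tuples, let
$$Q(w)=\sum_{i=1}^{L-1}\mu_i\Big(\tfrac12\|w_i\|^2+\langle w_i,D_i^TS_{i-1}(w)\rangle\Big),$$
$$\Lambda(x,w)=\sum_{i=0}^{L-1}\big(\langle w_i,A_ix\rangle-g_i^*(w_i)\big)-Q(w).$$

If $w$ is computed at $z$, then $\Lambda(\cdot,w)$ is affine with gradient $D_L^TG_{L-1}$. Put $m_z=\Lambda(\cdot,w)+g_L$. The point $Tz$ minimizes $m_z+\frac1{2t}\|\cdot-z\|^2$, so strong convexity gives, for every $x'$,
$$m_z(Tz)+\frac{\|Tz-z\|^2}{2t}\le m_z(x')+\frac{\|z-x'\|^2-\|Tz-x'\|^2}{2t}. \tag{8}$$

**Lemma 7.** *Let $w$ be computed at $z$ and let $w'$ be feasible. Put $e=w'-w$ and $E_i=S_i(e)$. For every $x$,*
$$\Lambda(x,w')\le\Lambda(x,w)+\frac{\|x-z\|^2}{2\mu_{L-1}}+\sum_{i=1}^{L-1}B_i,$$
*where*
$$B_i=-\mu_i\langle w_i,D_i^TE_{i-1}\rangle-\frac{\mu_{i-1}-\mu_i}2\|E_{i-1}\|^2 .$$

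*Proof.* By (7) and strong convexity of $f^*$,
$$g_i^*(w_i')-g_i^*(w_i)\ge\langle e_i,A_iz-\mu_iG_i\rangle\qquad(1\le i<L),$$
$$f^*(w_0')-f^*(w_0)\ge\langle e_0,A_0z\rangle+\tfrac{\mu_0}2\|e_0\|^2 .$$
Expanding the quadratic form gives
$$Q(w')-Q(w)=Q(e)+\sum_{i=1}^{L-1}\mu_i\big(\langle e_i,G_i\rangle+\langle w_i,D_i^TE_{i-1}\rangle\big).$$
The terms $\mu_i\langle e_i,G_i\rangle$ cancel in $\Lambda(x,w')-\Lambda(x,w)$. This difference is therefore at most
$$\langle E_{L-1},D_L(x-z)\rangle-\tfrac{\mu_0}2\|e_0\|^2-Q(e)-\sum_{i=1}^{L-1}\mu_i\langle w_i,D_i^TE_{i-1}\rangle .$$
Since $Q(e)=\sum_{i=1}^{L-1}\frac{\mu_i}2(\|E_i\|^2-\|D_i^TE_{i-1}\|^2)$ and $\|D_i\|\le1$,
$$\tfrac{\mu_0}2\|e_0\|^2+Q(e)\ge\tfrac{\mu_{L-1}}2\|E_{L-1}\|^2+\sum_{i=1}^{L-1}\tfrac{\mu_{i-1}-\mu_i}2\|E_{i-1}\|^2 .$$
Young's inequality, applied to $\langle E_{L-1},D_L(x-z)\rangle$, completes the proof. ∎

### 4.2 Proof of Lemma 1

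Let $w,w'$ be computed at $z,z'$. Put $d=z'-z$, $e=w'-w$ and $E_i=S_i(e)$ for $0\le i\le L$. By (6), $\langle e_0,A_0d\rangle\ge\mu_0\|e_0\|^2$. By (7) and monotonicity of $\partial g_i$, for $i\ge1$,
$$2\langle e_i,A_id\rangle\ge2\mu_i\langle e_i,E_i\rangle\ge\mu_i\big(\|E_i\|^2-\|E_{i-1}\|^2+\|e_i\|^2\big).$$
Sum these inequalities, and use admissibility and $\|E_L\|\le\sum_i\|e_i\|$:
$$2\langle E_L,d\rangle\ge t\|E_L\|^2+\sum_{i=0}^L\mu_i\|e_i\|^2\ge t\Big(1+\frac1{L+1}\Big)\|E_L\|^2 .$$
The claim follows by expanding $\|Tz'-Tz\|^2=\|d-tE_L\|^2$. ∎

### 4.3 Proofs of Theorem 2 and Corollary 3

Let $x=Tz$, and let $w$ be computed at $z$. Choose $w_i'\in\partial g_i(A_ix)$ for $0\le i<L$. Fenchel's equality and inequality give
$$F(x)=\Lambda(x,w')+Q(w')+g_L(x),\qquad m_z(x')\le F(x')-Q(w).$$
Dropping the nonpositive second term of each $B_i$, we also have
$$\begin{aligned}
Q(w')-Q(w)+\sum_iB_i&\le\sum_{i=1}^{L-1}\mu_i\Big(\tfrac12\|w_i'\|^2-\tfrac12\|w_i\|^2+\langle w_i'-w_i,D_i^TS_{i-1}(w')\rangle\Big)\\
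&\le\mu_1\sum_{i=1}^{L-1}\Big(\tfrac12\ell_i^2+2\ell_i\Big(\|w_0'\|+\sum_{1\le n<i}\ell_n\Big)\Big)\\
&\le\mu_1\ell(\ell+2\|w_0'\|).
\end{aligned}$$
Combining these relations with Lemma 7 and (8) at $x'=x^*$ yields
$$\begin{aligned}
F(x)-F_{\rm opt}\le{}&\frac{\|z-x^*\|^2-\|x-x^*\|^2}{2t}+\Big(\frac1{2\mu_{L-1}}-\frac1{2t}\Big)\|x-z\|^2\\
&+\mu_1\ell\big(\ell+2\|\nabla f(A_0x)\|\big).
\end{aligned}\tag{9}$$
The first two terms on the right sum to
$$\frac1t\langle z-x,z-x^*\rangle+\Big(\frac1{2\mu_{L-1}}-\frac1t\Big)\|x-z\|^2 .$$
Under the hypotheses of Theorem 2, this is at most $\varepsilon\|z-x^*\|$, which proves the theorem.

Now let the steps be admissible, and put $\Delta=F(x)-F_{\rm opt}$. The vector $-A_0^T\nabla f(A_0x^*)$ is a subgradient of $\sum_{i\ge1}g_i\circ A_i$ at $x^*$. With (6), this gives
$$\|\nabla f(A_0x)\|\le M+\sqrt{2\Delta/\mu_0}.$$
Since $2\mu_1\ell\sqrt{2\Delta/\mu_0}\le\Delta/2+4\mu_1\ell^2$, inequality (9) implies
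$$F(Tz)-F_{\rm opt}\le\frac{\|z-x^*\|^2-\|Tz-x^*\|^2}{t}+\mu_1\ell(10\ell+4M). \tag{10}$$
Summing along the iterates and using convexity proves the bound for $\bar x_K$.

If the set of minimizers is bounded, so is every sublevel set of $F$. Take a closed ball about $x^*$ that contains $\{F\le F_{\rm opt}+\mu_1\ell(10\ell+4M)\}$. By (10), either $Tz$ lies in this sublevel set or it is closer to $x^*$ than $z$ is. Thus $T$ maps the ball into itself, and has a fixed point by Brouwer's theorem.

For any fixed point $\tilde x$, Lemma 1 shows that $\|x_k-\tilde x\|$ and $\|x_{k+1}-x_k\|$ are nonincreasing, and that
$$\sum_k\|x_{k+1}-x_k\|^2\le(L+1)\|x_0-\tilde x\|^2.$$
Hence the sequence has a cluster point $x_\infty$, and this point is fixed. Taking $\tilde x=x_\infty$ gives both remaining claims. ∎

### 4.4 Proof of Theorem 4

*The envelope.* Define
$$\Psi(x)=g_L(x)+\sup\{\Lambda(x,w'):\ w'\text{ feasible},\ w_0'=\nabla f(A_0x)\}.$$
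Without the term $Q$ in $\Lambda$, this would be $F(x)$. Feasible tuples satisfy $|Q(w')|\le\mu_1\ell(\ell/2+\|w_0'\|)$. Hence, on $\operatorname{dom}g_L$,
$$|\Psi(x)-F(x)|\le\mu_1\ell\big(\ell/2+\|\nabla f(A_0x)\|\big). \tag{11}$$

Put $\eta=\mu_1\ell/\mu_0$ and $\delta=4\sigma\ell^2$. We claim that, for all $x$ and $z$,
$$m_z(x)-\eta\|x-z\|\le\Psi(x)\le m_z(x)+\frac{\|x-z\|^2}{2t}+\eta\|x-z\|+\delta. \tag{12}$$
We will not need $\Psi$ to be convex.

Let $w$ be computed at $z$. Every tuple in the supremum has $\|e_0\|\le\|x-z\|/\mu_0$.

For the left inequality, take $w_i'=w_i$ for $i\ge1$. Replacing $w_0$ by $\nabla f(A_0x)$ does not decrease $\langle w_0,A_0x\rangle-f^*(w_0)$. It changes $Q$ by at most $\mu_1\ell\|e_0\|\le\eta\|x-z\|$.

For the right inequality, we bound the terms $B_i$ of Lemma 7.

- For $i=1$, we have $B_1\le\mu_1\ell_1\|e_0\|$.
- If $i\ge2$ and $\mu_i\le\mu_{i-1}/2$, then $B_i\le\sup_s(\mu_i\ell_is-\mu_{i-1}s^2/4)\le\sigma\ell_i^2$.
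- If $i\ge2$ and $\mu_i>\mu_{i-1}/2$, then $\mu_i\le2\sigma$. Since $\|E_{i-1}\|\le\|e_0\|+2\ell$, we get $B_i\le\mu_1\ell_i\|e_0\|+4\sigma\ell\ell_i$.

Thus $\sum_iB_i\le\eta\|x-z\|+\delta$. As $t\le\mu_{L-1}$, this proves (12).

*The accelerated estimate.* Set $\hat x_0=x_0$ and $\hat x_{k+1}=x_k+\theta_k(x_{k+1}-x_k)$. By (3),
$$z_k=\Big(1-\frac1{\theta_k}\Big)x_k+\frac{\hat x_k}{\theta_k},\qquad x_{k+1}=\Big(1-\frac1{\theta_k}\Big)x_k+\frac{\hat x_{k+1}}{\theta_k}. \tag{13}$$
So $x_k$ and $z_k$ are convex combinations of $\hat x_0,\dots,\hat x_k$. Let $Y=\max_{0\le k\le K}\|\hat x_k-x^*\|$. For $k<K$,
$$\|z_k-x^*\|\le Y,\qquad\|z_k-x_k\|\le\frac{2Y}{\theta_k},\qquad\|x_{k+1}-z_k\|\le\frac{2Y}{\theta_k}.$$

Take $z=z_k$. Apply the right inequality of (12) at $x_{k+1}$, and then (8) with $x'=(1-1/\theta_k)x_k+x^*/\theta_k$. Bound $m_z(x')$ by convexity and by the left inequality of (12) at $x_k$ and $x^*$. With $\Psi_k=\Psi(x_k)-\Psi(x^*)$, multiplication by $\theta_k^2$ gives
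$$\theta_k^2\Psi_{k+1}+\frac{\|\hat x_{k+1}-x^*\|^2}{2t}\le\theta_{k-1}^2\Psi_k+\frac{\|\hat x_k-x^*\|^2}{2t}+5\theta_k\eta Y+\theta_k^2\delta .$$
For $k=0$, the term containing $\Psi_0$ is absent.

Sum over $k<n$, using $\sum_{k<n}\theta_k=\theta_{n-1}^2$. By (11),
$$F(x_n)-F_{\rm opt}\le\Psi_n+\mu_1\ell(\ell+2M)+\eta Y.$$
Put $\Theta=\theta_{K-1}^2$ and $J=K\delta+\mu_1\ell(\ell+2M)$. For $1\le n\le K$, we obtain
$$\theta_{n-1}^2\big(F(x_n)-F_{\rm opt}\big)+\frac{\|\hat x_n-x^*\|^2}{2t}\le C:=\frac{R^2}{2t}+\Theta J+6\Theta\eta Y .$$

Both terms on the left are nonnegative, and $R^2/(2t)\le C$. Therefore $Y^2\le2tC$, and
$$6\Theta\eta Y\le\frac{Y^2}{4t}+36t\Theta^2\eta^2\le\frac C2+36t\Theta^2\eta^2 .$$
It follows that
$$F(x_K)-F_{\rm opt}\le\frac C\Theta\le\frac{R^2}{t\Theta}+2J+72t\Theta\eta^2 .$$
Since $K^2/4\le\Theta\le K^2$, the theorem follows. ∎

### 4.5 Proof of Theorem 5

We first show that a small rotational force drives a planar momentum iteration away from the origin. We then realize that iteration with two consecutive layers. Throughout, $K$ exceeds a sufficiently large absolute constant $K_0$.

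Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. Put
$$h=\frac1{8\sqrt K},\qquad\nu=\frac1{32K^{3/2}},\qquad W(\xi)=\frac{\mathrm j\,\xi}{\max\{|\xi|,K^{-1/4}\}} .$$
The field $W$ is a rotation of the projection of $K^{1/4}\xi$ onto the unit disc. So it is bounded by $1$ and is $K^{1/4}$-Lipschitz.

**Lemma 8.** *Let $\xi_0=\zeta_0=1/K$ and*
$$\xi_{k+1}=(1-h^2)\zeta_k+\nu W(\zeta_k),\qquad\zeta_{k+1}=\xi_{k+1}+\beta_{k+1}(\xi_{k+1}-\xi_k).$$
*Then $|\xi_k|,|\zeta_k|\le1$ for $k\le K$, and $|\xi_K|\ge\exp(-35)$.*

*Proof.* Put $d_k=\xi_k-\xi_{k-1}$, with $d_0=0$ and $\beta_0=0$.

*Step 1: the orbit stays in the disc.* For $\xi^+=(1-h^2)\zeta$, direct expansion gives
$$h^2|\xi|^2+|\zeta-\xi|^2-h^2|\xi^+|^2-|\xi^+-\xi|^2=h^2|\zeta-\xi|^2+h^4(1-h^2)|\zeta|^2\ge0 .$$
Since $|\zeta_k-\xi_k|\le|d_k|$, the quantity $(h^2|\xi_k|^2+|d_k|^2)^{1/2}$ grows by at most $\sqrt2\,\nu$ per step. For $k\le K$, it is at most $h/K+\sqrt2K\nu\le h/2$. Hence $|\xi_k|\le1/2$, $|d_k|\le h/2$ and $|\zeta_k|\le1$.

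*Step 2: a modified angular momentum.* For $k<K$, write $\xi_{k+1}=\chi_k\zeta_k$, where
$$\chi_k=1-h^2+\mathrm j\gamma_k,\qquad\gamma_k=\frac\nu{\max\{|\zeta_k|,K^{-1/4}\}}\in[\nu,h^2].$$
Then $1/2\le|\chi_k|\le1$. The number $\pi_k=1/\chi_k-1$ satisfies $|\pi_k|\le2h^2$ and $-\operatorname{Im}\pi_k\ge\gamma_k$.

Abbreviate $\xi=\xi_{k+1}$ and $d=d_{k+1}$. We have $\xi_k=\xi-d$ and $\beta_kd_k=d+\pi_k\xi$. Thus $Z_k=\overline{\xi_k}\,d_k$ obeys
$$Z_{k+1}=\beta_kZ_k-\pi_k|\xi|^2+|d|^2+\pi_k\bar d\,\xi .$$
Set
$$\kappa=\frac1{2\sqrt K},\qquad V_k=\operatorname{Im}Z_k+\kappa\operatorname{Re}Z_k,\qquad\Gamma_k=\frac{\gamma_k}4|\xi|^2+\frac\kappa2|d|^2 .$$
Note that $\kappa|\pi_k|\le\nu/2$ and
$$\Gamma_k\ge\sqrt{\gamma_k\kappa/2}\;|\xi||d|\ge\frac{|\xi||d|}{12K}.$$
Consequently,
$$V_{k+1}\ge\beta_kV_k+2\Gamma_k-\frac{|\xi||d|}{16K}\ge\beta_kV_k+\Gamma_k. \tag{14}$$
Since $V_0=0$, we have $0\le V_{k+1}\le2|\xi||d|$.

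If $|\zeta_k|\le K^{-1/4}$, then $\gamma_k=\nu K^{1/4}$, and so $\Gamma_k\ge K^{-7/8}V_{k+1}/24$. Otherwise $\gamma_k\ge\nu/(2|\xi|)$, and the arithmetic–geometric mean inequality gives
$$\Gamma_k\ge\frac\nu8|\xi|+\frac\kappa2|d|^2\ge3\Big(\frac{\nu^2\kappa}{512}\Big)^{1/3}(|\xi||d|)^{2/3}\ge\frac{V_{k+1}^{2/3}}{60K^{7/6}} .$$
Put $U_k=\sqrt K\,V_k$ and $\psi(U)=\min\{K^{1/8},U^{-1/3}\}$. In both cases,
$$U_{k+1}\ge\beta_kU_k+\frac{\psi(U_{k+1})}{60K}\,U_{k+1}. \tag{15}$$

*Step 3: growth.* Since $\beta_1=0$, we have $|\xi_2|=|\chi_1\chi_0|/K\ge1/(4K)$. By (14), $V_2\ge\nu/(64K^2)$. Also
$$\beta_k\ge\frac{\theta_{k-1}-1}{\theta_{k-1}+1}\ge\frac{k-1}{k+3},$$
so $\prod_{n=2}^{k-1}\beta_n\ge k^{-4}$. It follows that $U_k\ge K^{-8}$ for $2\le k\le K$. For $k\ge K/2$, we also have $\beta_k\ge\exp(-10/K)$.

Suppose that $U_k\le\exp(-30)$ for all integers $k\in[K/2,K]$. Then $\psi(U_k)\ge1200$ in this range. For $K/2\le k<K$, (15) gives
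$$\log U_{k+1}-\log U_k\ge\frac{\psi(U_{k+1})}{60K}-\frac{10}K\ge\frac{\psi(U_{k+1})}{120K}.$$
So $U_k$ increases. For each integer $n$, the number of indices $k\in[K/2,K]$ with $-n-1<\log U_k\le-n$ is at most
$$1+120K\big(K^{-1/8}+\exp(-n/3)\big).$$
Only the values $30\le n\le8\log K$ occur. The total number of indices is then at most $o(K)+480\exp(-10)K<K/2$, a contradiction.

Thus $U_k>\exp(-30)$ for some $k\in[K/2,K]$. By (15) and the bound on $\beta_k$, we get $U_K\ge\exp(-35)$. Finally, $U_K\le2\sqrt K|\xi_K||d_K|\le|\xi_K|$. ∎

The next lemma is a form of the interpolation theorem of Taylor, Hendrickx and Glineur [16]. We include its short proof.

**Lemma 9.** *Let $\mu>0$. Let $(q_\xi,s_\xi,H_\xi)$ be a bounded family of points, slopes and values that contains $(0,0,0)$. Suppose that, for all $\xi,\xi'$,*
$$H_{\xi'}-H_\xi-\langle s_\xi,q_{\xi'}-q_\xi\rangle\ge\tfrac\mu2\|s_{\xi'}-s_\xi\|^2. \tag{16}$$
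*Then there is a convex function $g\ge0$, with $g(0)=0$ and Lipschitz constant at most $\sup_\xi\|s_\xi\|$, such that*
$$\operatorname{prox}_{\mu g}(q_\xi)=q_\xi-\mu s_\xi .$$
*Its Moreau envelope with parameter $\mu$ has value $H_\xi$ and gradient $s_\xi$ at $q_\xi$. In particular, $g(q_\xi)\ge H_\xi$.*

*Proof.* Put $p_\xi=q_\xi-\mu s_\xi$ and
$$g(u)=\sup_\xi\big\{H_\xi-\tfrac\mu2\|s_\xi\|^2+\langle s_\xi,u-p_\xi\rangle\big\}.$$
Condition (16) says exactly that the supremum at $u=p_{\xi'}$ is attained at $\xi=\xi'$. Hence $s_\xi\in\partial g(p_\xi)$ and $g(p_\xi)=H_\xi-\frac\mu2\|s_\xi\|^2$. These identities give the proximal map and the envelope. The zero triple gives $g\ge0=g(0)$. ∎

*The two layers.* Put $a=\mu_{i-1}$ and $b=\mu_i$, so that $b\le a\le r$. Define
$$\alpha=\frac1{32},\qquad N=\sqrt{\frac ra},\qquad r'=r-\alpha b,\qquad\omega=\frac4{\sqrt K},\qquad\omega'=\frac{\omega r'}{\alpha bN}.$$
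We have $\omega'\le128\sqrt{ar}/(b\sqrt K)$, and (4) gives $a^2\le ar\le2^{-28}Kb^2$. Therefore
$$\omega'\le1,\qquad\omega N\le\tfrac14,\qquad1\le N\le\sqrt{r/b},\qquad\omega'K^{1/4}\le\sqrt{r/b}. \tag{17}$$

Let $\phi:\mathbb R^2\to\mathbb R^4$ be given by
$$\phi(u_1,u_2)=(\cos u_1-1,\ \sin u_1,\ \cos u_2-1,\ \sin u_2).$$
Its Jacobian $\phi'$ has orthonormal columns and is $1$-Lipschitz. For $|\xi|\le1$, define two vectors in $\mathbb R^2\times\mathbb R^4$:
$$v(\xi)=\alpha\big(\xi,\ \phi(N\xi)\big),\qquad s(\xi)=\alpha\big(\xi-\omega W(\xi),\ -\omega'\phi'(N\xi)W(\xi)\big).$$
Both vanish at $\xi=0$ and have norm at most $3\alpha$. We verify (16) for two families, writing $d=\xi'-\xi$.

The first family has parameter $a$, points $(r\xi,0)$, slopes $v(\xi)$ and values $\alpha r|\xi|^2/2$. The left side of (16) equals $\alpha r|d|^2/2$. The right side is at most
$$\tfrac a2\alpha^2(1+N^2)|d|^2\le\alpha^2r|d|^2,$$
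so (16) holds.

The second family has parameter $b$, slopes $s(\xi)$, values $\alpha r'|\xi|^2/2$, and points
$$q(\xi)=(r\xi,0)-bv(\xi)=\big(r'\xi,\ -\alpha b\,\phi(N\xi)\big).$$
Taylor's theorem gives
$$\langle\phi'(N\xi)W(\xi),\ \phi(N\xi')-\phi(N\xi)\rangle\le N\langle W(\xi),d\rangle+\tfrac12N^2|d|^2 .$$
Since $\alpha b\omega'N=\omega r'$, the rotational terms in the two blocks cancel, and
$$\langle s(\xi),q(\xi')-q(\xi)\rangle\le\alpha r'\big(\langle\xi,d\rangle+\tfrac12\omega N|d|^2\big).$$
The left side of (16) is thus at least
$$\tfrac12\alpha r'(1-\omega N)|d|^2\ge\tfrac14\alpha r|d|^2.$$
By (17), the Lipschitz constant of $s$ is at most
$$\alpha\big(1+\omega K^{1/4}+\omega'N+\omega'K^{1/4}\big)\le4\alpha\sqrt{r/b}.$$
So the right side of (16) is at most $8\alpha^2r|d|^2=\alpha r|d|^2/4$, as required.

*The instance.* Let $g_i$ be the function that Lemma 9 gives for the second family. If $i\ge2$, let $g_{i-1}$ be the function it gives for the first family, and let $f=0$. If $i=1$, let $f$ be the Moreau envelope of that function with parameter $a=1$. Set all other penalties to zero. Take $D_1=\dots=D_{L-1}=I_6$ and
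$$D_Lx=\sqrt{\frac r{4Kt}}\,(x,0),\qquad x\in\mathbb R^2 .$$
By (4), $\|D_L\|\le1$. We have $x^*=0$, $F_{\rm opt}=0$, $M=0$ and $\ell\le6\alpha\le1$. Choose $x_0$ so that $D_Lx_0=(r\xi_0,0)$. Then $R=2\sqrt{rt/K}\le1$, so the instance belongs to $\mathcal C_L$.

Suppose that $D_Lz=(r\zeta,0)$ with $|\zeta|\le1$. By (2) and Lemma 9,
$$G_{i-1}=v(\zeta),\qquad G_i=\dots=G_{L-1}=v(\zeta)+s(\zeta).$$
Hence $D_LTz=(r\xi^+,0)$, where
$$\xi^+=\zeta-\frac\alpha{4K}\big(2\zeta-\omega W(\zeta)\big)=(1-h^2)\zeta+\nu W(\zeta).$$
The orbit in Lemma 8 stays in the unit disc, so induction gives $D_Lx_k=(r\xi_k,0)$ for all $k\le K$. Every term of $F$ is nonnegative. The term built from the first family therefore gives
$$F(x_K)\ge\tfrac12\alpha r|\xi_K|^2\ge c_*r,\qquad c_*=\exp(-70)/64 .$$
This proves Theorem 5. ∎

### 4.6 Proof of Theorem 6

Write $\rho=\rho_L$ and $\varepsilon=K^{-\rho}$.

*Upper bounds.* The steps (5) are admissible. They satisfy $\mu_1=\varepsilon$, $K\sigma\le\varepsilon$ and $tK^2=1/\varepsilon$. Theorem 4 bounds the error by $(4+6+8+72)\varepsilon=90\varepsilon$. For ML-ISTA, take $\mu_1=\dots=\mu_L=K^{-1/2}$ in Corollary 3.

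*Two scalar instances.* In both instances $D_i=1$, and all functions not mentioned are zero.

First, take $g_1=|\cdot|$, $g_L(x)=-x/2$ and $x_0=\mu_1/2$. Then $G_1=1/2$ and $Tx_0=x_0$, while $F(x_0)-F_{\rm opt}=\mu_1/4$. Hence
$$\mathrm{Err}^{\rm F}_K(\mu)\ge\mu_1/4,\qquad\mathrm{Err}^{\rm I}_K(\mu)\ge\mu_1/4. \tag{18}$$

Second, take $g_L=\lambda|\cdot|$ and $x_0=1$, so that $|Tz-z|\le t\lambda$. For ML-ISTA with $\lambda=1/(2tK)$, the first $K$ iterates are at least $1/2$. For ML-FISTA, (13) gives $|\hat x_{k+1}-\hat x_k|\le\theta_kt\lambda$. With $\lambda=1/(2tK^2)$, the points $\hat x_0,\dots,\hat x_K$ are at least $1/2$, and hence so is $x_K$. Thus
$$\mathrm{Err}^{\rm F}_K(\mu)\ge\frac1{4tK^2},\qquad\mathrm{Err}^{\rm I}_K(\mu)\ge\frac1{4tK}. \tag{19}$$
Since $t\le\mu_1$, the geometric mean of the two bounds for ML-ISTA is at least $K^{-1/2}/4$.

*Lower bound for ML-FISTA.* For $K<K_0$, (19) and $t\le1$ suffice. Let $K\ge K_0$ and $B=2^{28}$. If $\mu_1\ge\varepsilon$, use (18). If $t\le BK^{\rho-2}$, then (19) gives an error of at least $\varepsilon/(4B)$.

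It remains to treat $\mu_1<\varepsilon$ and $t>BK^{\rho-2}$. Here $Kt\ge\varepsilon$, because $\rho\ge1/2$. Suppose that
$$\mu_i^2\le B\varepsilon\mu_{i-1}/K\qquad\text{for all }2\le i\le L-1 .$$
Induction gives $\mu_i\le B\varepsilon K^{-1+2^{1-i}}$ for $1\le i\le L-1$. Then $t\le\mu_{L-1}\le BK^{\rho-2}$, a contradiction.

So some $i$ with $2\le i\le L-1$ satisfies
$$\mu_{i-1}\le\varepsilon\le K\min\Big\{t,\ \frac{\mu_i^2}{B\mu_{i-1}}\Big\}.$$
Theorem 5 with $r=\varepsilon$ gives an error of at least $c_*\varepsilon$. ∎

## 5 Conclusion

We have determined the worst-case rates of ML-ISTA and ML-FISTA at every depth, for admissible constant steps and convex Lipschitz intermediate penalties. The accumulated error of ML-FISTA is governed by the quantities $\mu_i^2/\mu_{i-1}$. Balancing them against the bias and the size of the last step gives the exponent $\frac12+2^{1-L}$.

It remains open whether the same exponent is sharp for $\ell_1$ penalties when $L\ge3$, and whether restarts or a different momentum rule can improve it while keeping the nested update.
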